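# Causal Discovery as a Game with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eberhardt showed that the game of discovering a causal graph on $N>3$ variables by single interventions has value $(2N-1)/3$ experiments. His Scientist may inspect each outcome before choosing the next experiment. We determine the price of having to finish in at most $r$ batches of experiments. We keep his assumptions: an acyclic graph, no latent variables, exact independence information, at most one intervened variable per experiment, and no errors in the answer. Uniformly in $N$ and $r$, the value is within one experiment of
$$\tfrac23N+\Theta\!\left(Nr^{-\kappa}e^{-\gamma r}\right),$$
for explicit constants $\gamma\approx0.472$ and $\kappa\approx0.611$. This determines, up to an additive constant, how many batches are needed to come within two experiments of $2N/3$. The leading term is about $2.12\ln N$. For two batches we find the exact value, which is about $3N/4$.

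**Keywords:** causal discovery, interventions, game theory, batched experiments, branching random walk

## 1. Introduction

Experiments take time, and a laboratory can often run many of them side by side. A scientist with a deadline therefore plans in batches. Batching has a cost: an experiment may be made unnecessary by another in the same batch, and she finds out only after paying for both.

Eberhardt (2008) treats the choice of experiments as a zero-sum game between Nature and the Scientist. With single interventions, mixed strategies lower the cost from $N-1$ to $(2N-1)/3$. The saving depends on feedback, because the Scientist must notice which variables no longer need an intervention.[^1] We ask how far the amount of feedback can be reduced.

The closest earlier work is by Choo and Shiragur (2023a), who introduced causal discovery in $r$ adaptive rounds. They compare a strategy with the number of interventions needed to verify the true graph. They obtain the ratio $O(sN^{1/s})$, where $s=\min\{r,\log N\}$, and a matching lower bound against an adaptive adversary. Verifying a complete graph already takes $\lfloor N/2\rfloor$ interventions (Choo et al., 2022), so such ratios cannot distinguish a cost of $2N/3$ from a cost of $N$. Hu et al. (2014) and Shanmugam et al. (2015) study randomized strategies that manipulate several variables in one experiment. That is a different resource from running several separate experiments at once. Work on sorting in rounds (Alon et al., 1986; Brânzei et al., 2020) charges for each comparison or rank query, whereas here one experiment compares a variable with all the others.

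We prove a lower bound for every number of batches. We also give a strategy whose excess cost matches that bound up to a constant factor and an additive constant, whichever graph Nature selects.

[^1]: The strategy displayed in Section 5 of Eberhardt (2008) samples from all variables not yet intervened on. To attain $(2N-1)/3$ it must skip settled variables, as his proof does. Otherwise, on a complete graph, the last $k$ variables of the sequence can be omitted only if no two are consecutive in the causal order. This has probability $\binom{N-k+1}{k}/\binom Nk\le e^{-(k-1)^2/N}$, so the expected cost is $N-O(\sqrt N)$.

## 2. Worst Case Expected Costs

The table places our results between the two known extremes. It assumes $N\ge4$, single interventions and no latent variables.

| Batches | Worst case expected number of experiments | Source |
|---|---|---|
| $1$ | $N-1$ | Eberhardt (2007) |
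| $2$ | $N-\lfloor (N+1)^2/4\rfloor/N$ | Theorem 2 |
| $r$ | $\frac23N+\Theta(Nr^{-\kappa}e^{-\gamma r})$, within $1$ | Theorem 1 |
| unlimited | $(2N-1)/3$ | Eberhardt (2008) |

With one batch, mixing gains nothing. For large $N$, a second batch recovers three quarters of the possible saving.

## 3. Discovery as a Game in Batches

Nature selects a directed acyclic graph $G$ on $N$ variables and keeps it fixed. An *experiment* is a passive observation or an intervention on one variable. An intervention deletes the edges into that variable. Each experiment returns the independence relations (d-separations) of the resulting graph and costs one unit.

The Scientist performs at most $r$ *batches* of experiments. A batch may have any size, and may depend on her random choices and on the outcomes of earlier batches. She pays for every experiment in it. After the last batch she must name $G$ with certainty. The value of the game is
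$$V_r(N)=\min_{\text{mixed strategies}}\ \max_G\ E[\text{number of experiments}].$$

### 3.1 Example: Four Variables

Let Nature choose uniformly among the complete graphs on four variables, and suppose the Scientist knows this. An intervention on $v$ tells her which variables precede $v$. Without a deadline she needs $7/3$ experiments on average.

Now allow two batches. If she starts with one intervention, it hits the first or last variable half of the time. She must then order two more, although one might have been enough. Otherwise one more suffices, so her average is $5/2$. If she starts with two interventions, the other two variables are consecutive half of the time, and her average is again $5/2$. The deadline costs her $1/6$ of an experiment.

## 4. An Analysis of Waste

Consider a uniformly random complete graph on $m$ variables. Its cost without a deadline is $g(m)=(2m-1)/3$ for $m\ge2$, with $g(0)=g(1)=0$. Write its optimal cost in $r$ batches as $g(m)+W_r(m)$, and call $W_r(m)$ the *waste*.

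A batch of $k\ge1$ interventions cuts the causal order into $k+1$ pieces, some possibly empty. The expected number of pieces of size $i<m$ is
$$\nu_{m,k}(i)=(k+1)\binom{m-1-i}{k-1}\Big/\binom mk .$$
Lemma 1 shows that for $m,r\ge2$,
$$W_r(m)=\min_{1\le k\le m}\Big\{\delta(m,k)+\sum_{i<m}\nu_{m,k}(i)\,W_{r-1}(i)\Big\},\qquad \delta(m,k)=\frac{k^3-k}{3m(m-1)}. \tag{1}$$

An informal reading of (1) explains the exponent. One intervention per piece wastes nothing, but shrinks pieces slowly. Cutting directly into pieces of size about $x$ wastes about $x^{-3}$ per variable. Suppose the Scientist first cuts to size $e^{ar}$ and then uses one intervention per piece. The probability that a given variable is still unresolved at the deadline is roughly $(2ae^{1-2a})^r$. The two losses balance when this equals $e^{-3ar}$.

Accordingly, define $a>0$ and $b$ by
$$2ae^{1+a}=1,\qquad b=\frac{3a}{2(1+a)},$$
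so that $a\approx0.1572$ and $b\approx0.2038$. Put
$$\gamma=3a,\qquad \kappa=3b,\qquad x_r=r^be^{ar},\qquad \varepsilon_r=x_r^{-3}=r^{-\kappa}e^{-\gamma r}.$$
The power of $r$ also accounts for the option of spending extra experiments on pieces that fall behind schedule.

## 5. General Results

All statements refer to the game of Section 3.

**Theorem 1** *There are absolute constants $c,C>0$ such that for all $N\ge2$ and $r\ge1$,*
$$\tfrac23N+cN\varepsilon_r-1\ \le\ V_r(N)\ \le\ \tfrac23N+CN\varepsilon_r+1 .$$

**Corollary** *Let $2\le\Delta\le N/3$ and $L=\ln(N/\Delta)$. The least $r$ for which $V_r(N)\le\frac23N+\Delta$ is*
$$\frac{L}{3a}-\frac{3}{2(1+a)}\ln L+O(1),$$
*where the error is bounded by an absolute constant.*

The two coefficients are about $2.12$ and $1.30$. For comparison, suppose Eberhardt's recursion is run on all pieces of a complete graph in parallel. The number of batches is then the height of a random binary search tree, typically about $4.311\ln N$ (Devroye, 1986; Reed, 2003). For large $N$, a constant number of extra experiments therefore buys a guaranteed deadline less than half as long, on every graph. No constant number of extra experiments can lower the coefficient below $1/(3a)$.

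**Theorem 2** *For $N\ge4$, $\;V_2(N)=N-\lfloor(N+1)^2/4\rfloor/N$.*

In both lower bounds Nature plays uniformly over complete graphs. The Scientist must also handle all other graphs. After a passive observation she knows the adjacencies. Call a connected component of the edges with undetermined direction a *block*, counting an isolated variable as a block of size one. A block is *complete* if its variables are pairwise adjacent. The following strategy gives the upper bound of Theorem 1 once $r$ exceeds an absolute constant.

**Strategy** *Give the variables independent uniform labels in $[0,1]$. Set $\theta_1=1/x_r$ and $\theta_i=\min\{2\theta_{i-1},\,\theta_{i-1}+\frac1{300},\,1\}$.*

1. *In batch 1, make a passive observation and intervene on each variable with label at most $\theta_1$.*
2. *In batch $i\ge2$, intervene on each variable that lies in an incomplete block and has label at most $\theta_i$.*
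3. *After batch $i$, set aside each complete block of size at least two whose variables have not already been set aside. Resolve it in the remaining $r-i$ batches. To do so, use fresh randomness to choose, in each piece, a uniform set of interventions whose size is optimal in (1). In the last batch, intervene on all but one variable of each piece.*

Step 2 wastes experiments only near places where the graph branches or fails to be complete. The proof shows that each such place also saves a fixed fraction of an experiment, which pays for that waste.

Several ingredients are borrowed. Cutting at a random sample before recursing is the idea of samplesort (Frazer and McKellar, 1970). The comparison of random splitting with a branching random walk follows Devroye (1986). Barrier arguments for logarithmic corrections go back to Bramson (1978); see also Reed (2003) and Addario-Berry and Ford (2013). The forest in Lemma 5 is the Hasse diagram used by Choo and Shiragur (2023b). The role of covered edges was established by Chickering (1995) and Choo et al. (2022).

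## 6. Conclusion

In the single-intervention game, the cost of a deadline decays exponentially in the number of batches, and no strategy improves on the rate in Theorem 1. Three questions remain open.

1. We have not optimized $c$ and $C$, and we do not determine the exact value for general $r\ge3$.
2. Uniform play over complete graphs is optimal for Nature with one, two or unlimited batches when $N\ge4$. If this holds for every $r$, then (1) computes the exact value.
3. Our batches have unlimited size. A laboratory with a fixed capacity faces a further constraint.

## Appendix: Proofs

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such factors. The function $\varphi(\alpha)=\ln(2\alpha)+1+\alpha$ is concave, with $\varphi(a)=0$ and $b\varphi'(a)=3/2$. Its second derivative is bounded on $[a,\infty)$. Hence
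$$\tfrac32z-Cz^2\le\varphi(a+bz)\le\tfrac32z\qquad(z\ge0). \tag{2}$$
Also, $a+b\ln2<0.3$, so $x_{r+1}\le e^{0.3}x_r$ and $\varepsilon_r\le3\varepsilon_{r+1}$.

### Complete graphs

**Lemma 1** *We have $W_r(0)=W_r(1)=0$ and $W_1(m)=(m-2)/3$ for $m\ge2$. Recursion (1) holds, and $0\le W_{r+1}\le W_r$. A Scientist who knows that the graph is complete can attain expected cost $g(m)+W_r(m)$ on every causal order.*

**Proof** An intervention reveals exactly the set of predecessors of its variable. After any history, the orders within the remaining pieces are therefore independent and uniform.

In the last batch the Scientist must intervene on all but one variable of each piece, since two omitted variables could be consecutive. Thus a piece of size $m\ge1$ has one-batch cost $f_1(m)=m-1$. Set $f_r(0)=f_r(1)=0$, and for $m,r\ge2$ define
$$f_r(m)=\min_{1\le k\le m}\Big\{k+\sum_i\nu_{m,k}(i)f_{r-1}(i)\Big\}.$$
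The formula for $\nu_{m,k}$ holds because the piece sizes form a uniform composition of $m-k$ into $k+1$ nonnegative parts. Taking $k=m-1$ gives $f_2\le f_1$, and induction gives $f_{r+1}\le f_r$. So leaving an unresolved piece untouched for a batch never helps. By backward induction, the optimal cost with $r$ batches left is the sum of $f_r$ over the pieces. Choosing the intervened variables uniformly makes the expected cost the same for every order.

For all $i\ge0$ we have $g(i)=\frac{2i-1}3+\frac13\mathbf 1_{i=0}-\frac13\mathbf 1_{i=1}$. Summing over the $k+1$ pieces gives
$$k+\sum_i\nu_{m,k}(i)g(i)-g(m)=\frac{\nu_{m,k}(0)-\nu_{m,k}(1)}3=\delta(m,k)\ge0 .$$
The claims about $W_r=f_r-g$ follow. ■

**Lemma 2** *For all $m,r\ge1$, $\;W_r(m)\ge c\,m\varepsilon_r-\frac1{64}$.*

**Proof** Fix $r$ and put $\alpha=(\ln x_r)/r=a+b(\ln r)/r$. Let $M_0=1000$ and $M_j=\lfloor e^\alpha M_{j-1}\rfloor$. Since $\sum_{j\ge1}e^{-aj}<6$,
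$$\tfrac12M_0e^{\alpha j}\le M_j\le M_0e^{\alpha j}.$$
We count nested sequences of pieces that stay below these sizes but remain unresolved. Let $T_0=1$ and
$$T_j=\sum\ \prod_{i=1}^j\frac2{m_i},$$
where the sum is over integers $M_0<m_1<\dots<m_j$ with $m_i\le M_i$ for every $i$. Let $H_j(m)$ be the part of this sum with $m_j=m$.

*Step 1: estimating $T_j$.* A *parking function* of length $j$ is a sequence of $j$ positive integers whose $i$th smallest entry is at most $i$ for every $i$. For $0\le d\le j$, exactly $(d+1)(j+1)^{j-d-1}$ of them have their first $d$ entries equal to 1 (Konheim and Weiss, 1966). Lowering or permuting entries preserves the parking property. So a uniform parking function $\pi$ satisfies
$$P(\pi_l=i)\le\frac2{j+1},\qquad P(\pi_l=\pi_{l'}=i)\le\frac3{(j+1)^2}\quad(l\ne l').$$

Let $I_i$ be the set of integers in $(M_{i-1},M_i]$. Comparison with integrals gives
$$\alpha-\frac1{M_{i-1}}\le\sum_{n\in I_i}\frac1n\le\alpha .$$
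Given $\pi$, make $j$ independent draws. Draw $l$ returns each $n\in I_{\pi_l}$ with probability $1/(\alpha n)$, and fails with the remaining probability. The probability that all draws succeed and are distinct is exactly
$$\frac{j!\,T_j}{(2\alpha)^j(j+1)^{j-1}}.$$
By a union bound, a failure or a repeated value has probability at most $(2+\frac32)\sum_{i\ge0}1/(\alpha M_i)<\frac12$. Stirling's formula now gives
$$M_jT_j\asymp e^{j\varphi(\alpha)}(j+1)^{-3/2}.$$
By (2), $e^{r\varphi(\alpha)}\asymp r^{3/2}$. For $j\le r$, (2) and concavity of the logarithm give $j\varphi(\alpha)\le\frac32\frac jr\ln r\le\frac32\ln(j+1)$. Therefore
$$T_j\le C/M_j\quad(0\le j\le r),\qquad T_r\ge c/M_r. \tag{3}$$

*Step 2: small pieces.* Let $1\le j\le r$. The function $H_j$ vanishes outside $(M_0,M_j]$. On that range, (3) gives $H_j(m)\le2T_{j-1}/m\le C/m^2$. Choose an absolute constant $\eta>0$ with $\eta H_j(m)\le2/m^2$.

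We show by induction on $j$ that $W_j\ge\eta H_j$. For $j=1$, use $(m-2)/3\ge2/m^2$ for $m>M_0$. For $j\ge2$, consider the options in (1). Any $k\ge2$ costs at least $\delta(m,2)\ge2/m^2$. The option $k=1$ costs
$$\frac2m\sum_{i<m}W_{j-1}(i)\ \ge\ \frac{2\eta}m\sum_{i<m}H_{j-1}(i)\ \ge\ \eta H_j(m).$$
Writing $X=M_r$, we conclude from (3) that for an absolute constant $c_1>0$,
$$\sum_{i\le X}W_r(i)\ge c_1/X. \tag{4}$$

*Step 3: large pieces.* Put $\lambda=\min\{c_1/2,\,1/64\}/X^3$. We prove that $W_r(m)\ge\lambda(m+1)$ for $m>X$, by induction on $m$.

There is a $k\ge1$ such that, with $\nu=\nu_{m,k}$,
$$W_r(m)\ge\delta(m,k)+\sum_{i<m}\nu(i)W_r(i).$$
For $r\ge2$ this follows from (1) and $W_{r-1}\ge W_r$. For $r=1$, take $k=m-1$. Since $\sum_i(i+1)\nu(i)=m+1$, and the induction hypothesis covers $i>X$, it suffices to show
$$\delta(m,k)+\sum_{i\le X}\nu(i)W_r(i)\ \ge\ \lambda\sum_{i\le X}(i+1)\nu(i). \tag{5}$$

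Suppose first that $(k-1)X\le(m-1)/2$. The ratio $\nu(i)/\nu(0)$ is the probability that a uniform $(k-1)$-subset of $m-1$ points misses $i$ given points. It therefore lies in $[\frac12,1]$ for $i\le X$. By (4), the left side of (5) is at least $\nu(0)c_1/(2X)$. The right side is at most $\lambda\nu(0)X^2$, so (5) holds.

Otherwise $k\ge2$ and $k\ge m/(2X)$. Then
$$\delta(m,k)\ge\frac{k^3}{4m^2}\ge\frac m{32X^3}\ge\lambda(m+1),$$
and (5) holds again.

For $m\le X$ we have $\lambda m\le1/64$. Thus $W_r(m)\ge\lambda m-1/64$ for all $m$. Finally, $X\le M_0x_r$ gives $\lambda\ge c\varepsilon_r$. ■

The upper bound needs a ballot estimate of a standard kind.

**Lemma 3** *Let $Z_0=0$, and let the increments of $Z$ be independent copies of $Y-1$, where $Y$ is exponential with mean 1. For $A\ge1$ and an integer $t\ge1$, put $h_i=A\,(1+\ln(1+\min\{i,t-i\}))$. Then*
$$P(Z_t\le0,\ Z_i\ge-h_i\text{ for }0\le i\le t)\le CA^4t^{-3/2}.$$

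**Proof** We use the following case of Lemma 2.2 of Aïdékon and Shi (2014). Let $R$ be a random walk from 0 whose steps have mean zero and finite positive variance. For $h\ge1$ and $n\ge0$,
$$P(R_0,\dots,R_n\ge0,\ R_n\le h)\le C'h^2(n+1)^{-3/2},$$
where $C'$ depends only on the step distribution.

Suppose the event in the lemma occurs and $Z$ attains its minimum on $[0,t]$ at $i$. Then the walks $(Z_{i-l}-Z_i)_{0\le l\le i}$ and $(Z_{i+l}-Z_i)_{0\le l\le t-i}$ stay nonnegative and end at height at most $h_i$. For fixed $i$ they are independent. The probability is therefore at most
$$C\sum_{i=0}^th_i^4\,(i+1)^{-3/2}(t-i+1)^{-3/2}\le CA^4t^{-3/2}.\qquad■$$

**Lemma 4** *There is an absolute constant $K$ with $W_r(m)\le K\varepsilon_rm$ for all $m\ge0$ and $r\ge1$.*

**Proof** We use induction on $r$ and fix $K$ below. The case $r=1$ holds for any $K\ge1$. Assume the bound for $1,\dots,r$.

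*Step 1: pieces ahead of schedule.* We claim that
$$W_r(m)\le C_1K\varepsilon_r\,m^2/x_r, \tag{6}$$
where $C_1\ge1$ depends on neither $K$ nor $r$. This is immediate if $m\ge x_r$ or $m\le2$. So let $2<m<x_r$, and put $y=\ln(x_r/m)$.

For real $x>0$ let $u_j(x)=x^{-1}\max_{0\le i\le x}W_j(i)$. Taking $k=1$ in (1) gives $W_j(i)\le2E\,W_{j-1}(\lfloor iU\rfloor)$, with $U$ uniform on $[0,1]$. Hence
$$u_j(x)\le E[2U\,u_{j-1}(xU)]=E\,u_{j-1}(xe^{-\xi}),$$
where $\xi$ is exponential with mean $1/2$. Moreover, $u_j\le K\varepsilon_j$ for $j\le r$, and $u_1(x)=0$ for $x<x_1$.

Let $S$ be the random walk from 0 with steps distributed as $\xi$. Let $\tau$ be the first $t\in\{1,\dots,r-1\}$ with $me^{-S_t}\ge x_{r-t}$, or $\infty$ if there is none. Iterating the last display up to time $\min\{\tau,r-1\}$ gives
$$\frac{W_r(m)}m\le K\sum_{t=1}^{r-1}P(\tau=t)\,\varepsilon_{r-t}. \tag{7}$$

Fix $t$, and write $j=r-t$ and
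$$\alpha=\frac1t\ln\frac{x_r}{x_j}=a+\frac bt\ln\frac rj\ \in[a,\,0.3].$$
On the event $\tau=t$ we have $S_t\le\alpha t-y$, and also
$$S_i\ge\ln(x_r/x_{r-i})-y-1\qquad(0\le i\le t).$$
For $i<t$ this follows from the definition of $\tau$. For $i=t$ it follows from $S_t\ge S_{t-1}$ and $x_{j+1}\le e\,x_j$. Next,
$$\alpha i-\ln\frac{x_r}{x_{r-i}}=b\Big[\frac it\ln\frac rj-\ln\frac r{r-i}\Big].$$
The bracket is at most $\frac it\ln(1+t)\le\ln(1+i)$. It is also at most $\ln\frac{r-i}j\le\ln(1+t-i)$. So on $\{\tau=t\}$, the sequence $Z_i=S_i/\alpha-i$ satisfies the inequalities of Lemma 3 with $A=(1+y)/a$.

Let $Q$ be the law under which the first $t$ steps are independent exponentials with mean $\alpha$. Lemma 3 gives $Q(\tau=t)\le C(1+y)^4t^{-3/2}$. On this event, by (2) and $1/\alpha-2\ge4/3$,
$$\frac{dP}{dQ}=(2\alpha)^te^{(1/\alpha-2)S_t}\le e^{t\varphi(\alpha)}e^{-3\alpha t}e^{-4y/3}\le\Big(\frac rj\Big)^{3/2}\frac{\varepsilon_r}{\varepsilon_j}\,e^{-4y/3}.$$
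Consequently
$$P(\tau=t)\,\varepsilon_j\le C\varepsilon_re^{-y}\Big(\frac1t+\frac1j\Big)^{3/2}.$$
The last factor has bounded sum over $t$, and $e^{-y}=m/x_r$. So (7) yields (6).

*Step 2: one more batch.* Set $\beta=12C_1$, $K=36\beta^3$ and $p=\beta/x_r$. If $p>1$, then $W_{r+1}(m)\le m\le\beta^3\varepsilon_rm\le K\varepsilon_{r+1}m$. So assume $p\le1$ and $m\ge2$.

If $m<1/p$, then (6) gives $W_{r+1}(m)\le W_r(m)\le K\varepsilon_rm/12\le K\varepsilon_{r+1}m$.

If $m\ge1/p$, take $k=\lceil pm\rceil\le2pm$. Then $\delta(m,k)\le6p^3m$. Vandermonde's identity gives
$$\sum_ii^2\nu_{m,k}(i)\le\sum_ii(i+1)\nu_{m,k}(i)=\frac{2(m+1)(m-k)}{k+2}\le\frac{2m}p .$$
By (1) and (6),
$$W_{r+1}(m)\le\Big(6\beta^3+\frac{2C_1K}\beta\Big)\varepsilon_rm=\frac K3\varepsilon_rm\le K\varepsilon_{r+1}m.\qquad■$$

### Arbitrary graphs

We use the following results of Hauser and Bühlmann (2012, Theorems 10 and 18, Proposition 16, Lemma 23). Suppose the experiments include a passive observation or interventions on two distinct variables. Then all graphs consistent with the outcomes have the same adjacencies and v-structures. Draw an edge as undirected if its direction varies among these graphs. The resulting graph has no partially directed cycle, no induced $u\to v-w$, and no undirected edge at an intervened variable. For each block $B$, the graph $G[B]$ has no v-structure and has a unique source.

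It follows that *all members of a block have the same parents outside it*. Indeed, let $u\to v-w$ with $u$ outside the block. Then $u$ and $w$ are adjacent, and $w\to u$ would create a partially directed cycle.

Fix $G$. The *initial blocks* are those given by passive observation alone, and every later block lies inside one of them. If $v$ is not the source of its initial block, its parents in that block are pairwise adjacent. One of them, $\ell(v)$, is therefore a child of all the others. Let $F$ be the rooted forest with edges $\ell(v)\to v$. Writing $\mathrm{pa}$ for parents in $G$, we always have
$$\mathrm{pa}(v)\subseteq\mathrm{pa}(\ell(v))\cup\{\ell(v)\}.$$
Call a non-root $v$ *covered* if equality holds, and *uncovered* otherwise. The forest is used only in the analysis.

**Lemma 5** *Every block $B$ has the following properties.*

*(a) If $v\in B$ is not the source of $G[B]$, then $\ell(v)\in B$. In particular, $B$ is connected in $F$.*

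*(b) If $v$ is uncovered and $v,\ell(v)\in B$, then $\ell(\ell(v))$ exists and lies in $B$.*

*(c) If $B$ is complete, then $F[B]$ is a directed path, and all its vertices after the first are covered.*

**Proof** (a) Let $u\in B$ be a parent of $v$. If $\ell(v)\notin B$, then $\ell(v)$ is an outside parent of $v$, and hence of $u$. This contradicts $u\to\ell(v)$.

(b) Some parent of $\ell(v)$ is not a parent of $v$. Outside parents are shared, so this parent lies in $B$. Now apply (a) to $\ell(v)$.

(c) By (a), for each non-source $v\in B$, the variable $\ell(v)$ is its immediate predecessor in the causal order of $B$. The two variables have the same other parents, both inside and outside $B$. ■

**Proof of Theorem 1** Let Nature play uniformly over complete graphs. Then $V_r(N)\ge g(N)+W_r(N)$, and Lemma 2 gives the lower bound.

Intervening on every variable gives $V_r(N)\le N$. After enlarging $C$, it therefore suffices to prove the upper bound for $r$ above an absolute constant. We analyze the Strategy on a fixed graph $G$.

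Put $p=\theta_1=1/x_r$ and $\sigma=1/300$, and let $q$ be the first index with $\theta_q=1$. Then $q\le\log_2x_r+302$. Since $a/\ln2<1/4$, we have $q\le r/4$ for large $r$. No incomplete block survives batch $q$, so the Strategy always identifies $G$ within $r$ batches.

*Step 1: the available saving.* Let $\Gamma(v)$ be the set of neighbors of $v$ in $F$, and let $d(v)=|\Gamma(v)|$. For uncovered $v$, let $\Gamma'(v)$ be $\Gamma(v)$ with $\ell(v)$ replaced by $\ell(\ell(v))$. This variable exists by Lemma 5(b), applied to the initial block.

Call $v$ *spare* if its label exceeds all labels in $\Gamma(v)$, or if $v$ is uncovered and its label exceeds all labels in $\Gamma'(v)$. By Lemma 5(a) and (b), any block of size at least two that contains $v$ meets $\Gamma(v)$. It also meets $\Gamma'(v)$ when that set is defined. So a spare $v$ in such a block shares it with a variable of smaller label, taken from a fixed set of at most $d(v)+1$ variables.

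Call $v$ *regular* if it is a covered non-root with exactly one child in $F$. Let $D$ be the number of irregular variables. A variable of degree $d$ is spare with probability at least
$$\frac1{d+1}=\frac13-\frac{d-2}9+\frac{(d-2)^2}{9(d+1)}.$$
The last term is at least $1/36$ when $d\ne2$. An uncovered variable of degree two is spare with probability $\frac13+\frac13-\frac14=\frac13+\frac1{12}$. Finally, $\sum_v(2-d(v))$ is twice the number of roots. Every irregular variable is a root, is uncovered, or has degree other than two. Hence
$$E[\text{number of spare variables}]\ge\frac N3+\frac D{36}. \tag{8}$$

*Step 2: accounting.* Condition on the experiments and outcomes up to batch $i$, and suppose $B$ is set aside at that point. The labels in $B$ are then independent and uniform on $(\theta_i,1]$. The path $F[B]$ has $(|B|+1)/3$ local maxima of the labels in expectation. By Lemma 5(c), every spare variable in $B$ is such a maximum. So $g(|B|)$ is at most the conditional expected number of non-spare variables in $B$.

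By Lemma 1, resolving $B$ costs $g(|B|)+W_{r-i}(|B|)$ in expectation. The blocks set aside are disjoint from one another and from the variables chosen in steps 1 and 2 of the Strategy. By (8), the total expected cost is at most
$$1+\frac{2N}3-\frac D{36}+E_1+E_2. \tag{9}$$
Here $E_1$ is the expected number of spare variables chosen in steps 1 and 2 of the Strategy. The term $E_2$ is the expected sum of $W_{r-i}(|B|)$ over the blocks set aside.

*Step 3: locating incomplete blocks.* The regular variables form directed paths in $F$. Call the maximal ones *runs*. Each run is bordered by an irregular variable at both ends. Distinct runs have distinct bordering children, so there are at most $D$ runs.

A run is complete in $G$, because its variables are covered. By Lemma 5(a), an incomplete block must therefore contain an irregular variable. If it contains a regular $v$, it contains the path in $F$ from $v$ to one of the two variables bordering the run of $v$. Call these two paths the *exits* of $v$. For each $n\ge1$, there are at most $2D$ exits with $n$ edges in the whole forest.

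*Step 4: bounding $E_1$.* A regular variable is spare and chosen in batch 1 with probability $p^3/3$. For an irregular variable, this probability is at most $p$.

Now let $2\le i\le q$, and put $w_i=\theta_i-\theta_{i-1}$, so that $\sum_iw_i^2\le\sigma$. Before batch $i$, every label in an incomplete block exceeds $\theta_{i-1}$. By Step 1, a variable $v$ is therefore spare and chosen in batch $i$ with probability at most $(d(v)+1)w_i^2$. All degrees sum to at most $2N$, and regular variables have degree two. So the irregular degrees sum to at most $2D$, and irregular variables contribute at most $3D\sigma$ over these batches.

Suppose a regular spare $v$ is chosen in batch $i$, and its block contains an exit of $v$ with $n$ edges. Then:

- $v$ and the next variable of the exit have labels in $(\theta_{i-1},\theta_i]$;
- the other $n-1$ variables of the exit have labels above $\theta_{i-1}$;
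- the other neighbor of $v$ in $F$ has label at most $\theta_i$.

These variables are distinct. The regular variables therefore contribute at most
$$2D\sum_{i=2}^q\sum_{n\ge1}w_i^2\,\theta_i(1-\theta_{i-1})^{n-1}=2D\sum_{i=2}^qw_i^2\frac{\theta_i}{\theta_{i-1}}\le4D\sigma .$$
Altogether, $E_1\le N\varepsilon_r/3+D(p+7\sigma)$.

*Step 5: bounding $E_2$.* By Lemma 4, the blocks set aside directly after batch 1 contribute at most $K\varepsilon_{r-1}N\le3K\varepsilon_rN$. Any variable set aside later was in an incomplete block after batch 1. By Step 3, the expected number of such variables is at most
$$D+2D\sum_{n\ge1}(1-p)^n\le3Dx_r .$$
Hence $E_2\le3K\varepsilon_rN+3KDx_r\varepsilon_{r-q}$.

Substituting into (9), the expected cost is at most
$$1+\frac{2N}3+(3K+1)N\varepsilon_r+D\Big(p+\frac7{300}+3Kx_r\varepsilon_{r-q}-\frac1{36}\Big).$$
As $r\to\infty$, we have $p\to0$ and $x_r\varepsilon_{r-q}\le r^be^{-5ar/4}\to0$. Since $7/300<1/36$, the last bracket is negative for all $r$ above an absolute constant. ■

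**Proof of the Corollary** By Theorem 1, $V_r(N)\le\frac23N+\Delta$ requires $\varepsilon_r\le2\Delta/(cN)$, and it holds whenever $\varepsilon_r\le\Delta/(2CN)$. Since $\varepsilon_{r+1}<\varepsilon_r\le3\varepsilon_{r+1}$, the least such $r$ satisfies $3ar+3b\ln r=L+O(1)$. Then $\ln r=\ln L+O(1)$, so $r=L/(3a)-(b/a)\ln L+O(1)$. ■

**Proof of Theorem 2** Let Nature play uniformly over complete graphs, and suppose the first batch omits $j$ variables. The second batch needs one experiment for each consecutive pair of omitted variables. The expected total is at least
$$N-j+(N-1)\frac{j(j-1)}{N(N-1)}=N-\frac{j(N+1-j)}N. \tag{10}$$
This is minimized at $j=\lceil N/2\rceil$, where it equals the stated value.

For the upper bound, let $G$ be arbitrary. First intervene on a uniformly random set of $\lfloor N/2\rfloor\ge2$ variables. Then intervene on all but one variable of each block, which determines every remaining edge. By Lemma 5(a), the size $\sum_B(|B|-1)$ of the second batch is at most the number of edges of $F$ with both ends omitted from the first. Since $F$ has at most $N-1$ edges, the expected total is at most (10) with $j=\lceil N/2\rceil$. ■

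## References

L. Addario-Berry and K. Ford. Poisson–Dirichlet branching random walks. *Annals of Applied Probability*, 23, 2013.

E. Aïdékon and Z. Shi. The Seneta–Heyde scaling for the branching random walk. *Annals of Probability*, 42(3):959–993, 2014.

N. Alon, Y. Azar, and U. Vishkin. Tight complexity bounds for parallel comparison sorting. In *FOCS*, 1986.

M. Bramson. Maximal displacement of branching Brownian motion. *Communications on Pure and Applied Mathematics*, 31:531–581, 1978.

S. Brânzei, D. Paparas, and N. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738, 2020.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, 1995.

D. Choo and K. Shiragur. Adaptivity complexity for causal graph discovery. In *UAI*, 2023a.

D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. In *AISTATS*, 2023b.

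D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. In *NeurIPS*, 2022.

L. Devroye. A note on the height of binary search trees. *Journal of the ACM*, 33:489–498, 1986.

F. Eberhardt. *Causation and Intervention*. PhD thesis, Carnegie Mellon University, 2007.

F. Eberhardt. Causal discovery as a game. 2008. Published in *JMLR Workshop and Conference Proceedings*, 6, 2010.

W. D. Frazer and A. C. McKellar. Samplesort: a sampling approach to minimal storage tree sorting. *Journal of the ACM*, 17:496–507, 1970.

A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464, 2012.

H. Hu, Z. Li, and A. Vetta. Randomized experimental design for causal graph discovery. In *NIPS*, 2014.

A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 14:1266–1274, 1966.

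B. Reed. The height of a random binary search tree. *Journal of the ACM*, 50:306–332, 2003.

K. Shanmugam, M. Kocaoglu, A. G. Dimakis, and S. Vishwanath. Learning causal graphs with small interventions. In *NIPS*, 2015.
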